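# A SHORT EXISTENCE PROOF FOR INVERSE PROBLEMS IN VECTOR VARIATIONAL INEQUALITIES ON COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hebestreit, Khan and Tammer on parameter identification in vector variational inequalities. The theorem concerns a compact convex constraining set, a monotone and hemicontinuous mapping that depends continuously on the parameter, and a lower semicontinuous regularizer that is coercive in a compactly embedded space. Our proof uses one separating functional and two minimizations over compact sets. It needs no fixed-point, KKM or minimax theorem. We also recover the two companion theorems of these authors. For jointly continuous mappings without monotonicity, one step is replaced by Brouwer's theorem, which that result itself implies. The quasi-variational theorem becomes a corollary, because its hypotheses force the moving constraining set to be constant.

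**Keywords.** Inverse problem, vector variational inequality, vector quasi-variational inequality, regularization, elementary proof.

**2020 Mathematics Subject Classification.** 49J40, 49J53, 47H05, 65J20.

## 1. INTRODUCTION

When a variational model contains unknown coefficients, one tries to recover them from an observed solution. A common method is to minimize the misfit together with a regularizing term, and the first question is whether a minimizer exists. For scalar quasi-variational inequalities, this question was treated in [9, 13]. Hebestreit, Khan and Tammer [8] answered it, on compact constraining sets, for the vector variational inequalities that go back to Giannessi [6]. The aim of this paper is to simplify their proof.

The setting is as follows. Let $X$ and $Y$ be real Banach spaces, let $C\subseteq X$ be non-empty, compact and convex, and let $K\neq Y$ be a convex cone in $Y$ with non-empty interior. Let $A$ be a set of parameters and $F:A\times X\to L(X,Y)$. For $a\in A$, the vector variational inequality asks for $x\in C$ with

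$$\langle F(a,x),y-x\rangle_Y\notin-\operatorname{int}K\quad\text{for every }y\in C. \tag{1.1}$$

Given also $E:C\rightrightarrows C$, the vector quasi-variational inequality asks for $x\in C$ with $x\in E(x)$ and

$$\langle F(a,x),y-x\rangle_Y\notin-\operatorname{int}K\quad\text{for every }y\in E(x). \tag{1.2}$$

We write $\mathcal S(a)$ for the solution set of whichever problem is under discussion. For a measurement $z$ in a Banach space $Z\supseteq X$, a regularizer $R$ and a number $\kappa>0$, the identification problem is

$$\text{minimize}\quad J_\kappa(a):=\min_{x\in\mathcal S(a)}\frac12\|x-z\|_Z^2+\kappa R(a)\quad\text{over }a\in A. \tag{1.3}$$

The main result [8, Theorem 3.1] solves (1.3) for (1.1) in the monotone case. Theorems 3.2 and 3.3 of [8] treat the continuous case and problem (1.2). We prove all three, with the same numbering and with no additional assumption. The proofs are simpler in three respects.

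First, the solvability of (1.1) is imported in [8] from an existence theorem based on the Fan–KKM lemma, see [5]. In the monotone case, we derive it from the first-order condition for a single sum of squares. The underlying scalar statement is due to Minty [14, 15]. The closest elementary treatment that we know is that of Granas and Lassonde [7], reproduced in [11]. It deduces a KKM property from monotonicity and then proves an intersection theorem by induction, with a distance minimization at each stage. Our argument needs neither the KKM property nor an induction.

Second, the proof in [8], like that in [13], uses separate minimizing sequences for the state and for the parameter, and passes to the limit in the inequality for each. We check once that the graph of $\mathcal S$ is closed, and minimize over this graph.

Third, the treatment of (1.2) in [8] rests on an existence theorem of Kim and Tan [10] and on further limit arguments. We replace all of this by the connectedness of $C$.

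The individual tools are classical. Linear scalarization is standard, see [12], and the argument along segments in step (I) below is Minty's trick. The sum of squared positive parts in step (II) is modeled on the function used by Brown and von Neumann [3] for symmetric games, see also [16]. Step (III) is the usual direct method for control–state pairs. The barycenter mapping in the proof of Theorem 3.2 follows Browder [2]. The connectedness observation may well be folklore. Our contribution is to combine these ideas into a proof that quotes no result on variational inequalities.

## 2. NOTATIONS AND PRELIMINARIES

**2.1. Notations.** The space $L(X,Y)$ of bounded linear operators carries the operator norm, and $\langle T,x\rangle_Y$ is the value of $T$ at $x$. This pairing is bounded and bilinear, hence jointly continuous. For $s\in\mathbb R$, put $s_+:=\max\{s,0\}$. The function $s\mapsto(s_+)^2$ is differentiable with derivative $2s_+$, and $s_+s=(s_+)^2$.

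**Definition 2.1.** A mapping $T:X\to L(X,Y)$ is *$K$-monotone* if $\langle Tx-Ty,x-y\rangle_Y\in K$ for all $x,y\in X$. It is *$v$-hemicontinuous* if $\langle T(x+ty),h\rangle_Y\to\langle Tx,h\rangle_Y$ as $t\downarrow0$, for all $x,y,h\in X$.

**Definition 2.2.** A mapping $E:C\rightrightarrows C$ is *upper semicontinuous* if $\{x\in C\mid E(x)\subseteq U\}$ is open in $C$ whenever $U$ is open in $C$. It has *open lower sections* if $E^{-1}(y):=\{x\in C\mid y\in E(x)\}$ is open in $C$ for every $y\in C$.

**2.2. Preliminaries.** Since $K$ is a convex cone, $\operatorname{int}K$ is convex, is stable under multiplication by positive numbers, and satisfies $\operatorname{int}K+K\subseteq\operatorname{int}K$. Since $K\ne Y$, we have $0\notin\operatorname{int}K$. Separating the origin from this open convex set, we fix $\lambda\in Y^*$ with

$$\lambda>0\ \text{ on }\operatorname{int}K,\qquad\lambda\ge0\ \text{ on }K. \tag{2.1}$$

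The second property follows from the first by letting $t\downarrow0$ in $\lambda(k+te)>0$, where $k\in K$ and $e\in\operatorname{int}K$.

For Theorem 3.2 we also need Brouwer's theorem: every continuous self-mapping of a non-empty compact convex subset of a finite-dimensional normed space has a fixed point.

## 3. EXISTENCE RESULTS FOR THE INVERSE PROBLEM

We work under the following assumptions.

- **(R1)** $\hat B$, $L$ and $Z$ are Banach spaces, $\hat B$ is compactly embedded in $L$, $X$ is continuously embedded in $Z$, and $z\in Z$. The set $A\subseteq\hat B$ is non-empty and closed in $L$. We always give $A$ the topology of $L$.
- **(R2)** $R:A\to\mathbb R$ is lower semicontinuous, and $R(a)\ge c_1\|a\|_{\hat B}-c_2$ on $A$ for some $c_1,c_2>0$.
- **(A)** $X$ and $Y$ are Banach spaces, $C\subseteq X$ is non-empty, compact and convex, and $K\ne Y$ is a convex cone in $Y$ with non-empty interior.

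Each of Theorems 3.1–3.3 in [8] assumes all of this. They also assume that $X$ is reflexive, $K$ is closed, $A$ and $R$ are convex, and $A$ is closed and bounded in a further space $B$. We do not need these conditions.

We say that (1.3) *has a solution* if, for every $a\in A$, the set $\mathcal S(a)$ is non-empty and the inner minimum is attained, and if $J_\kappa$ attains its infimum on $A$. The number $\kappa>0$ is arbitrary throughout.

**3.1. Identification in vector variational inequalities.** We begin with the main theorem.

**Theorem 3.1.** *Let (R1), (R2) and (A) hold, and let $F:A\times X\to L(X,Y)$ satisfy:*

- (i) *$F(a,\cdot)$ is $K$-monotone and $v$-hemicontinuous for every $a\in A$.*
- (ii) *$F(\cdot,y)$ is continuous on $A$ for every $y\in X$.*

*Then problem (1.3) for the inequality (1.1) has a solution.*

*Proof.* Put $G:=\{(a,x)\in A\times C\mid x\in\mathcal S(a)\}$.

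**(I). $G$ is closed in $A\times C$.** For $(a,x)\in A\times C$, we claim that

$$x\notin\mathcal S(a)\iff\langle F(a,w),x-w\rangle_Y\in\operatorname{int}K\ \text{ for some }w\in C. \tag{3.1}$$

Given such a $w$, monotonicity yields $\langle F(a,x),x-w\rangle_Y\in\operatorname{int}K+K\subseteq\operatorname{int}K$, so $x\notin\mathcal S(a)$. Conversely, let $\langle F(a,x),x-y\rangle_Y\in\operatorname{int}K$ with $y\in C$. By hemicontinuity, $\langle F(a,w),x-y\rangle_Y\in\operatorname{int}K$ for $w=x+t(y-x)\in C$ and small $t\in(0,1)$. Since $x-w=t(x-y)$, this proves (3.1).

For fixed $w$, the condition in (3.1) defines an open set of pairs $(a,x)$, by (ii). Hence the complement of $G$ is open.

**(II). Every $\mathcal S(a)$ is non-empty.** Suppose that $\mathcal S(a)=\emptyset$. By (3.1), the open sets $\{x\mid\langle F(a,w),x-w\rangle_Y\in\operatorname{int}K\}$, $w\in C$, cover $C$. Choose a finite subcover, given by $w_1,\dots,w_n$, and put $\ell_i:=\lambda\circ F(a,w_i)\in X^*$. By (2.1), the differentiable function

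$$g(x):=\sum_{i=1}^n\big(\ell_i(x-w_i)_+\big)^2$$

is positive on $C$. Let $u$ minimize $g$ over $C$, and put $p_i:=\ell_i(u-w_i)_+$. These numbers are non-negative and not all zero. Since $C$ is convex, $g'(u)(w_j-u)\ge0$ for every $j$. Writing $w_j-w_i=(w_j-u)+(u-w_i)$, we obtain

$$\sum_{i=1}^np_i\,\ell_i(w_j-w_i)=\tfrac12\,g'(u)(w_j-u)+g(u)>0.$$

Multiplying by $p_j$ and summing over $j$ gives

$$0<\sum_{i,j}p_ip_j\,\ell_i(w_j-w_i)=-\sum_{i<j}p_ip_j\,(\ell_i-\ell_j)(w_i-w_j)\le0,$$

where the last inequality holds by $K$-monotonicity and (2.1). This is a contradiction.

**(III). Minimization over $G$.** By (I) and (II), each $\mathcal S(a)$ is non-empty and compact, so the inner minimum in (1.3) is attained. The function

$$\Phi(a,x):=\tfrac12\|x-z\|_Z^2+\kappa R(a)$$

is lower semicontinuous on $G$, and $G$ is closed in $L\times X$ because $A\times C$ is. Let $r$ be any value of $\Phi$ on $G$. The set $\{(a,x)\in G\mid\Phi(a,x)\le r\}$ is non-empty and closed. By (R2), its elements satisfy $\|a\|_{\hat B}\le(r/\kappa+c_2)/c_1$ and $x\in C$, so it is compact by (R1) and (A). Hence $\Phi$ attains its minimum over $G$ at some $(\bar a,\bar x)$, and

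$$J_\kappa(\bar a)\le\Phi(\bar a,\bar x)\le J_\kappa(a)\quad\text{for every }a\in A.\qquad\square$$

Step (III) uses only two facts about $\mathcal S$: its graph is closed and its values are non-empty. We now verify these facts without monotonicity.

**Theorem 3.2.** *Let (R1), (R2) and (A) hold, and let $F:A\times X\to L(X,Y)$ be continuous. Then problem (1.3) for the inequality (1.1) has a solution.*

*Proof.* For each $y\in C$, the condition in (1.1) defines a closed set of pairs $(a,x)$. Hence $G$ is closed in $A\times C$.

Suppose that $\mathcal S(a)=\emptyset$. By (2.1) and compactness, there are $w_1,\dots,w_n\in C$ such that the continuous functions

$$p_i(x):=\big(\lambda\langle F(a,x),x-w_i\rangle_Y\big)_+$$

have no common zero in $C$. By Brouwer's theorem, the mapping $x\mapsto\sum_ip_i(x)w_i\big/\sum_ip_i(x)$ has a fixed point $u$ in the convex hull of $w_1,\dots,w_n$. Thus $\sum_ip_i(u)(u-w_i)=0$. Applying $\lambda\circ F(a,u)$ gives $\sum_ip_i(u)^2=0$, a contradiction. Step (III) above finishes the proof. $\square$

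**Remark 3.1.** Every proof of Theorem 3.2 also proves Brouwer's theorem. Let $C\subseteq\mathbb R^l$ be non-empty, compact and convex, let $f:C\to C$ be continuous, and let $P_C$ be the metric projection onto $C$. Take $A=\{0\}$, $Y=\mathbb R$, $K=[0,\infty)$ and $F(0,x)=x-f(P_Cx)$. If $x\in\mathcal S(0)$, then the choice $y=f(x)$ in (1.1) gives $f(x)=x$.

**3.2. Identification in vector quasi-variational inequalities.** The hypotheses placed on $E$ in [8] reduce (1.2) to (1.1).

**Theorem 3.3.** *Let the assumptions of Theorem 3.1 or of Theorem 3.2 hold. Let $E:C\rightrightarrows C$ be upper semicontinuous, with open lower sections and with non-empty, closed and convex values. Then $E$ is constant, and problem (1.3) for the inequality (1.2) has a solution.*

*Proof.* Let $y\in C$. The set $E^{-1}(y)$ is open in $C$. Its complement $\{x\in C\mid E(x)\subseteq C\setminus\{y\}\}$ is also open, by upper semicontinuity. As $C$ is connected, $E^{-1}(y)$ is empty or equal to $C$. Thus $E$ has a constant value $C_0$, which is non-empty, compact and convex. Problem (1.2) is then problem (1.1) on $C_0$, and Theorem 3.1 or Theorem 3.2 applies. $\square$

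In [8, Theorem 3.3], the mapping $E$ has all the properties above, and $F$ is both $K$-monotone and continuous. That result therefore follows from Theorem 3.1, without any fixed-point theorem. Nothing changes if upper semicontinuity is read in the sequential form of [8, Remark 2.2], since the constant sequence $y_n=y$ again shows that $E^{-1}(y)$ is closed.

**Remark 3.2.** This remark is not needed for the results of [8]. It records that step (III) also applies to sets that really move, at the price of a fixed-point theorem, by the standard argument of [4].

Keep the assumptions of Theorem 3.2. Let $E$ have a closed graph and non-empty convex values. Assume that whenever $x_n\to x$ in $C$, each $y\in E(x)$ is a limit of points $y_n\in E(x_n)$. Passing to the limit along such test points shows that $G$ is closed. For fixed $a\in A$, it also shows that

$$M(x):=\{v\in E(x)\mid\lambda\langle F(a,x),y-v\rangle_Y\ge0\text{ for every }y\in E(x)\}$$

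has a closed graph. Each $M(x)$ is non-empty and convex, being the set of minimizers of a continuous linear functional over the compact convex set $E(x)$.

By the Bohnenblust–Karlin theorem [1], a set-valued self-mapping of a non-empty compact convex subset of a Banach space has a fixed point if it has a closed graph and non-empty convex values. By (2.1), a fixed point of $M$ solves (1.2). Step (III) then solves (1.3).

## 4. APPLICATION TO THE MARKOWITZ PORTFOLIO PROBLEM

The portfolio model of [8, Section 4] is treated there by the continuous theorem. It is already covered by the monotone one.

Let $X=Z=\mathbb R^l$, $Y=\mathbb R^2$ and $K=[0,\infty)^2$, and let $C$ be the simplex of portfolios $x\ge0$ with $\sum_ix_i=1$. A parameter $a=(\mu,\Sigma)$ consists of a vector of expected returns and a covariance matrix. Put

$$\langle F(a,x),h\rangle_Y:=\big(-\mu^\top h,\ h^\top(\Sigma+\Sigma^\top)x\big),\qquad R(a):=\|\mu\|+\|\Sigma\|.$$

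**Theorem 4.1.** *Let $A\subseteq\mathbb R^l\times\mathbb R^{l\times l}$ be non-empty and closed, with $h^\top\Sigma h\ge0$ for all $(\mu,\Sigma)\in A$ and $h\in\mathbb R^l$. Then, for the data above, problem (1.3) for the inequality (1.1) has a solution.*

*Proof.* Assumptions (R1), (R2) and (A) hold with $\hat B=L=\mathbb R^l\times\mathbb R^{l\times l}$. The mapping $F$ is continuous, and

$$\langle F(a,x)-F(a,y),x-y\rangle_Y=\big(0,\ 2(x-y)^\top\Sigma(x-y)\big)\in K.$$

Theorem 3.1 applies. $\square$

The admissible set printed in [8] requires $h^\top\Sigma h\ge\gamma>0$ for all $h$, which fails at $h=0$. If this is read as $h^\top\Sigma h\ge\gamma\|h\|^2$, then Theorem 4.1 covers that set whenever it is non-empty.

## 5. CONCLUSION

Under the hypotheses of [8], the identification problem is solvable because the solution mapping has a closed graph and non-empty values. In the monotone case, the second fact follows by minimizing one sum of squares. The quasi-variational theorem of [8] needs no separate existence theory, and Brouwer's theorem enters only when monotonicity is dropped. As in [8], the constraining set is norm compact throughout, and we make no claim about the non-compact case.
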